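# Noise Stability Regularization Turns Memorization into Generalization in an Attention Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Haris, Zhang and Yoshida observed that rewarding noise stability speeds up grokking on sparse parity, and left the explanation open. We prove a strong form of this effect for their regularizer in a model of a network that has memorized its data. The model is one softmax attention layer over the training set, with a sink. Its capped token weights are trained by natural gradient flow from a uniform start, on polynomially many uniformly random strings of length $n$.

With the regularizer, the model finds the relevant tokens of every $k$-junta, for fixed $k$, and reaches Bayes-optimal accuracy. At a suitable temperature and noise rate, this takes polynomial time and $\tilde O(n^{(k-1)/2})$ examples, the square root of the known rate for sign SGD on sparse parity. Without the regularizer, at the same sample size and on parities with $k\ge3$, every continuous descent path stays at chance accuracy forever, whatever the weight decay. The mechanism is a bias toward juntas: noise stability makes uniform attention unstable, and the instability amplifies a faint signal carried by pairs of memorized examples.

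## 1 Introduction

Haris, Zhang and Yoshida (2026) proposed noise stability as a measure of simplicity for Transformers. They were motivated by the "junta-like" dependence of language models on a few tokens. They also found that a noise stability regularizer catalyzes grokking, and they listed its theoretical basis as an open problem.

Neither connection is obvious. Majority is noise stable and far from every junta. Parity is a standard example of a noise-sensitive function. Moreover, the noise contains no information about which tokens matter.

We show that the two connections have one explanation when the regularizer acts on a model that has already memorized its data. Noise prevents such a model from retrieving a stored example. Retrieval improves if the model bets on a few tokens and hopes that the noise spares them, so the regularizer magnifies every difference between attention weights. Interference between stored examples creates a very small difference in favor of the relevant tokens. The training loss alone can suppress this difference, while the regularizer amplifies it until the model generalizes.

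### 1.1 Our Contributions

We use the model of Section 2. The vocabulary size $U$ and junta size $k$ are fixed, the number of examples is $m\le n^{3k}$, and the inverse temperature satisfies $C_0\log n\le\beta\le\sqrt n/\log n$.

1. **Memorization is a trap** (Theorem 3.1). Consider noisy sparse parity with $k\ge3$, or sparse modular addition with $k\ge2$ and $U\ge3$. If $n\log^2n\le m\ll(n/\beta)^{2k}$, no continuous descent path on the training loss does better than chance.

2. **Noise stability favors juntas** (Lemma 1). When the noise is strong enough to disrupt retrieval, the main term of the regularizer widens every gap between attention weights.

3. **The regularizer causes grokking for every junta** (Theorem 5.1). Let $d\le k$ be the cover degree of the target. From $(n/\beta)^{d-1}\log^2n$ examples, regularized training finds the relevant tokens and reaches Bayes-optimal accuracy, fitting all training labels throughout. With noiseless labels and known $k$, the regularizer can then be removed, and attention converges to the relevant tokens exactly (Theorem 5.2).

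4. **Two idealizations can be relaxed** (Section 6). At a suitable noise rate, polynomially many noise samples and discrete steps suffice. Theorem 5.1 also holds when an infinitely wide random-feature layer with a ridge readout replaces the stored keys.

### 1.2 Related Work

**Grokking and Regularization.** Lyu et al. (2024) and Mohamadi et al. (2024) explain grokking as a transition from a kernel solution to one of small norm. In our model, weight decay cannot cause the transition. Walker et al. (2026) accelerate grokking with a geometric regularizer. The guarantees of Wei et al. (2021) for consistency regularization need a nearly noise-invariant target, which ours do not. We know of no earlier generalization theorem for the regularizer of Haris et al.

**Learning Sparse Functions by Gradient Descent.** Barak et al. (2022) introduced the view that a small Fourier gap drives hidden progress on parity. Two-layer networks learn $k$-sparse parity from $\tilde O(n^{k-1})$ examples by SGD when $k=2$ (Glasgow, 2024), and by sign SGD in general (Kou et al., 2024). This is the exponent conjectured for online SGD by Abbe et al. (2023). We halve it in a different architecture, with $n$ trained parameters, a dense initialization and polynomial time.

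Smaller samples suffice with other resources: exhaustive search, exponential training time (Suzuki et al., 2023), wide and sparsely initialized networks (Edelman et al., 2023), or networks built to simulate an algorithm (Abbe et al., 2021). The cover degree is the cover exponent of Joshi et al. (2024).

**Memory Models and Kernel Feature Selection.** Our model is related to ALCOVE (Kruschke, 1992) and to modern Hopfield networks (Ramsauer et al., 2021). The signal that it amplifies is a derivative of kernel–target alignment (Cristianini et al., 2001). Square-root savings from pairwise statistics are familiar in estimation (Kong and Valiant, 2018). Mallinar et al. (2024) and Zhu et al. (2025) learn features by explicitly reweighting a kernel. The exchange argument in Lemma 1 is the classical one for Schur convexity (Marshall and Proschan, 1965).

## 2 Setup

Inputs $x\in[U]^n$ are uniform, with $U\ge2$. The label $y\in[U]$ has conditional law $p(x)\in\mathbb R^U$, which depends on exactly the tokens in an unknown set $S$ of size $k\ge1$. We call these tokens *relevant*. The training examples $(x_i,y_i)_{i\le m}$ are independent. We index examples by $i,j$ and tokens by $a,b$. Let $e_c$ be the $c$-th basis vector and $\bar e$ the uniform probability vector.

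For token weights $w\ge0$ with $\sum_aw_a=\beta$, define

$$K(x,x')=\exp\Big(-\sum_aw_a\mathbf 1[x_a\ne x'_a]\Big),\qquad M(x)=\frac{s\bar e+\sum_jK(x,x_j)e_{y_j}}{s+\sum_jK(x,x_j)}.$$

This is softmax attention with the training inputs as keys, their labels as values, and a sink of weight $s\in(0,1)$. The prediction is $\arg\max_cM(x)_c$. The *attention* on token $a$ is $w_a/\beta$.

The weights come from a soft top-$\bar k$ layer (Amos et al., 2019), where $\bar k\ge k$ is a fixed bound on the junta size:

$$w_a=(\beta/\bar k)\,\mathrm{sigmoid}(z_a+\nu).$$

The shift $\nu$ makes the weights sum to $\beta$. Only the logits $z$ are trained. They start at zero, which gives $w^0=(\omega,\dots,\omega)$ with $\omega=\beta/n$.

Following Haris et al., a noisy copy $Y_i$ of $x_i$ keeps each token with probability $q=(1+\rho)/2$ and otherwise resamples it uniformly. The objective is cross-entropy plus their stability-encouraging regularizer:

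$$F(w)=\frac1m\sum_i\Big(-\log M(x_i)_{y_i}-\gamma\,\mathbb E_{Y_i}\langle M(x_i),M(Y_i)\rangle\Big).$$

Training is the natural gradient (mirror) flow $\dot z=g$, where $g=-\nabla_wF$. We write $\partial_a=\partial/\partial w_a$, $\kappa=1-1/U$, and $\varepsilon=\kappa(1-q)$ for the probability that the noise changes a token.

We fix $U,k,\bar k,s$, a number $\delta\in(0,1)$ and the map $x_S\mapsto p(x)$. Constants may depend on these. For a large enough constant $C_0$, we assume throughout that

$$C_0\log n\le\beta\le\frac{\sqrt n}{\log n},\qquad\log^2n\le m\le n^{3k},\qquad0\le\rho\le1-\frac{\log n}{\beta}.$$

In particular, $\varepsilon\le\kappa/2$ and $\varepsilon\beta\ge\frac14\log n$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

### 2.1 Fourier Analysis on Product Spaces

Write $p=\sum_{T\subseteq S}p^T$ for the Efron–Stein decomposition (O'Donnell, 2014, Chapter 8). Let $\phi_a(x,x')=U\mathbf 1[x_a=x'_a]-1$ and $\phi_T=\prod_{a\in T}\phi_a$. Then $p^T(x)=\mathbb E_{x'}[\phi_T(x,x')p(x')]$, and

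$$K=C(w)\sum_{T\subseteq[n]}\theta^T\phi_T,\qquad C(w)=\prod_a\Big(\frac1U+\kappa e^{-w_a}\Big),\qquad\theta_a=\frac{1-e^{-w_a}}{1+(U-1)e^{-w_a}}.\tag{1}$$

Here $\theta^T=\prod_{a\in T}\theta_a$ and $0\le\theta_a\le\min(w_a,1)$.

**Definition 2.1.** For $a\in S$, let $d_a=\min\{|T|:a\in T,\ p^T\ne0\}$. The *cover degree* is $d=\max_{a\in S}d_a$.

Monotone Boolean juntas have $d=1$. In a *noisy sparse sum*, the label equals $f(x)=\sum_{a\in S}x_a\bmod U$ with fixed probability $\tau>0$ and is otherwise uniform. Then $p=\bar e+p^S$, so $d=k$. The case $U=2$ is noisy sparse parity.

## 3 Memorization Is a Trap

The training loss penalizes interference between examples with different labels. Locally, this interference is smallest when attention is almost uniform.

**Theorem 3.1.** *Consider a noisy sparse sum with $k\ge3$, or with $k=2$ and $U\ge3$. Let $\gamma=0$ and $m\ge n\log^2n$. W.h.p., every continuous path of token weights from $w^0$ along which $F\le F(w^0)$ has the following properties at all times:*

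1. *$\|w-w^0\|_2=O(\omega^{k-1}+\sqrt n\log n/m)$.*
2. *All training labels are predicted, but $\mathbb E_xM(x)_{f(x)}=1/U+o(1)$.*
3. *If also $m=o(\omega^{-2k})$, the test accuracy is $1/U+o(1)$.*

*Proof Sketch.* The loss is strongly convex near $w^0$, and its gradient there is too small to carry the path far. See Appendix D. ∎

The theorem covers gradient flow with any learning-rate schedule or preconditioner. It also covers any added penalty that is minimized at initialization, including weight decay on $z$.

## 4 Noise Stability as a Bias Toward Juntas

Suppose that, in evaluating $M(x_i)$ and $M(Y_i)$, we keep only the sink and example $i$. The objective becomes a constant minus

$$A(w)=\frac{\gamma\kappa}{1+s}\,\mathbb E\,\psi\Big(\sum_aw_a\xi_a\Big),\qquad\psi(v)=\frac1{1+se^v},$$

where the $\xi_a$ are independent Bernoulli$(\varepsilon)$ variables. We write

$$F=\text{const}-A+H,$$

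and call $H$, the contribution of the other examples, the *crosstalk*. The function $A$ is symmetric and does not depend on the data. Its gradient has scale

$$\alpha(w)=\gamma\varepsilon\Phi(w),\qquad\Phi(w)=\prod_a(1-\varepsilon+\varepsilon e^{-w_a})\ge e^{-\varepsilon\beta}.$$

Let $\beta'=\sum_{b\notin S}w_b$. We call $w$ *regular* if $\beta'\ge\delta\beta/\bar k$ and every irrelevant weight lies in $[0.95\beta'/n,\,1.05\beta'/n]$.

**Lemma 1 (Junta Bias).** *Let $\gamma>0$ and let $w$ be regular.*

*(a) If $w_a\ge w_b$, then $\partial_aA-\partial_bA\asymp\alpha\,(e^{-w_b}-e^{-w_a})$.*

*(b) There is a continuous $\lambda(w)\asymp\alpha\omega$ with the following property. If $z_a$, $z_b$ and all irrelevant logits lie in an interval of length $\Delta\le1$, then*

$$\partial_aA-\partial_bA=\lambda\,(z_a-z_b)(1+O(\Delta)).$$

*Proof.* Let $R_{ab}=\sum_{c\ne a,b}w_c\xi_c$. Conditioning on $(\xi_a,\xi_b)$ gives

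$$\partial_aA-\partial_bA=\frac{\gamma\kappa\varepsilon(1-\varepsilon)}{1+s}\int_{w_b}^{w_a}\mathbb E\,\psi''(R_{ab}+v)\,dv.\tag{2}$$

For $v\ge0$ we have $\psi''(v)=e^{-v}/s+O(e^{-2v})$ and $\psi'''(v)=O(e^{-v})$. Also $\mathbb Ee^{-R_{ab}}\in[\Phi,4\Phi]$.

The ratio $\mathbb Ee^{-2R_{ab}}/\mathbb Ee^{-R_{ab}}$ is a product over tokens. Each factor is at most $1$, and each irrelevant factor is at most $1-\varepsilon w_c/2$. Since $\varepsilon\beta'\to\infty$, the ratio is $o(1)$. Hence $\mathbb E\psi''(R_{ab}+v)\asymp\Phi e^{-v}$, which proves (a).

For (b), label two irrelevant tokens $n-1$ and $n$. The weights of $a,b,n-1,n$ differ by $O(\omega\Delta)$, so $R_{ab}$ and $R_{n-1,n}$ can be coupled within $O(\omega\Delta)$. The integrand in (2) is therefore $(1+O(\Delta))\,\mathbb E\psi''(R_{n-1,n}+w_n)$. Finally, $w_a-w_b=w_n(1-\bar kw_n/\beta)(z_a-z_b)(1+O(\Delta))$ and $w_n\asymp\omega$. ∎

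## 5 Analysis of Regularized Training

### 5.1 The Signal in the Crosstalk

The crosstalk is much smaller than $A$. It still determines the outcome, because at $w^0$ it is the only term that distinguishes between tokens.

**Lemma 2 (Small Crosstalk).** *Let $\gamma\in[1/n,1]$. W.h.p., at every regular $w$, all first and second partial derivatives of $H$ are $O(n^{-k-4}\alpha(w))$.*

**Lemma 3 (Initial Signal).** *Let $\gamma\in[0,1]$. W.h.p. there is a number $\sigma_*$ such that, for all $a$,*

$$-\partial_aH(w^0)=\sigma_*+\sigma_a+O(e^{-\kappa\beta}\log n),$$

*where $\sigma_a=0$ for $a\notin S$ and $\sigma_a\asymp me^{-\kappa\beta}\omega^{d_a-1}$ for $a\in S$.*

*Proof Sketch.* To first order, $H$ is a sum over pairs of examples. The fluctuations that distinguish irrelevant tokens form a degenerate U-statistic, so their relative size is about $1/m$ rather than $1/\sqrt m$. This is the source of the square root in the sample size. Both lemmas are proved in Appendix B. ∎

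### 5.2 Noise Stability Regularization Causes Grokking

Let $t_*$ be the first time at which every relevant token has attention at least $(1-\delta)/\bar k$.

**Theorem 5.1.** *Let the target be any $k$-junta of cover degree $d$. Let $\gamma\in[1/n,1]$ and*

$$m\ge(n/\beta)^{d-1}\log^2n.$$

*Then, w.h.p.:*

1. *$t_*=O\big(ne^{\varepsilon\beta}/(\gamma\varepsilon)\big)$.*
2. *Throughout $[0,t_*]$, all training labels are predicted and every irrelevant token has attention at most $2/n$.*
3. *At time $t_*$, the test accuracy is within $o(1)$ of the Bayes accuracy.*

*Proof Sketch.* By Lemma 1, small gaps between logits grow at a common exponential rate. By Lemma 3, every relevant token receives a lead that exceeds the spread among irrelevant tokens by a factor $\Omega(\log n)$. This ratio survives until the lead is of constant size. The relevant tokens then approach the cap before the others separate. See Appendix C. ∎

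For $\beta=\sqrt n/\log n$ and $\rho=1-(\log n)/\beta$, the theorem needs $n^{(d-1)/2}\log^{d+1}n$ examples and time $O(n^2/\gamma)$. XOR is thus learned from $\tilde O(\sqrt n)$ examples, and monotone Boolean juntas from $\log^2n$. For sparse parity with $k\ge3$, Theorems 3.1 and 5.1 both apply in the range

$$n^{(k-1)/2}\log^{k+1}n\le m\le n^k.$$

In this range the regularizer changes training from never generalizing to generalizing in polynomial time.

At time $t_*$ the sink still takes most of the softmax mass on test inputs, so the predictions have low confidence. In the following case, unregularized training can finish the job.

**Theorem 5.2 (Removing the Regularizer).** *In Theorem 5.1, suppose that $y=f(x)$ is deterministic, $\bar k=k$ and $\delta\le1/(4k)$. Set $\gamma=0$ after time $t_*$. W.h.p., the prediction is correct on every input at every time $t\ge t_*$, and attention converges to the uniform distribution on $S$. In the limit, $M(x)_{f(x)}=1-O(1/m)$ for every $x$.*

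The proof is in Appendix E.

## 6 Sampled Noise and Wide Networks

Identify $[U]$ with $\mathbb Z_U$, so that $Y_i$ is $x_i$ plus an independent noise vector. Ordinary sampling of this vector would break the symmetry of $A$ and could hide the signal. Cyclic shifts restore the symmetry that we need.

**Proposition 1.** *In Theorem 5.1, suppose that $(1-\rho)\beta=O(\log n)$. Replace $\mathbb E_{Y_i}$ by the average over $L$ independent noise vectors and all their cyclic shifts. Replace the flow by steps $z\leftarrow z+hg$. If $L$ and $1/h$ are large enough polynomials in $n$, then w.h.p. the conclusions hold after polynomially many steps.*

The stored keys can also be replaced by a fitted readout. Embed $x$ as $\sum_a\sqrt{w_a}\,e_{a,x_a}$, with orthonormal vectors $e_{a,c}$. Apply an infinitely wide layer of random Fourier features (Rahimi and Recht, 2007), whose kernel is then $K$. Let $M$ be $\bar e$ plus the linear readout $W$ that minimizes

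$$\frac1m\Big(\sum_i\|M(x_i)-e_{y_i}\|^2+\|W\|^2\Big).$$

Use this minimum in place of the cross-entropy in $F$, and differentiate through $W$.

**Theorem 6.1.** *Theorem 5.1 holds for this network. With $\gamma=0$, w.h.p. its attention stays within a factor $1+o(1)$ of uniform until time $e^{\beta/4}$.*

Both results are proved in Appendix F.

## 7 Conclusion

In our model, one mechanism gives both junta-like attention and grokking. Noise stability rewards a memorizer for concentrating its attention, and interference between memories selects the tokens.

The analysis has limits. It does not cover deep Transformers trained end to end, or modular addition without irrelevant tokens. It starts from exactly uniform attention, because the regularizer would amplify an initial asymmetry too. The signal has size $e^{-\Theta(\beta)}$, so our best sample bound needs high numerical precision. Whether the same mechanism operates under standard random initialization remains open.

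## References

- Abbe, Boix-Adserà, Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT 2023.
- Abbe, Kamath, Malach, Sandon, Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS 2021.
- Amos, Koltun, Kolter. The limited multi-label projection layer. Preprint, 2019.
- Barak, Edelman, Goel, Kakade, Malach, Zhang. Hidden progress in deep learning. NeurIPS 2022.
- Cristianini, Shawe-Taylor, Elisseeff, Kandola. On kernel-target alignment. NIPS 2001.
- Edelman, Goel, Kakade, Malach, Zhang. Pareto frontiers in neural feature learning. NeurIPS 2023.
- Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity. ICLR 2024.
- Haris, Zhang, Yoshida. Noise stability of Transformer models. ICLR 2026. arXiv:2602.08287.
- Joshi, Misiakiewicz, Srebro. On the complexity of learning sparse functions with statistical and gradient queries. NeurIPS 2024.
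- Kong, Valiant. Estimating learnability in the sublinear data regime. NeurIPS 2018.
- Kou, Chen, Gu, Kakade. Matching the statistical query lower bound for $k$-sparse parity problems with sign stochastic gradient descent. NeurIPS 2024.
- Kruschke. ALCOVE: an exemplar-based connectionist model of category learning. Psychological Review, 1992.
- Lyu, Jin, Li, Du, Lee, Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. ICLR 2024.
- Mallinar et al. Emergence in non-neural models: grokking modular arithmetic via average gradient outer product. Preprint, 2024.
- Marshall, Proschan. An inequality for convex functions involving majorization. J. Math. Anal. Appl., 1965.
- Mohamadi, Li, Wu, Sutherland. Why do you grok? ICML 2024.
- O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Rahimi, Recht. Random features for large-scale kernel machines. NIPS 2007.
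- Ramsauer et al. Hopfield networks is all you need. ICLR 2021.
- Rio. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab., 2009.
- Suzuki, Wu, Oko, Nitanda. Feature learning via mean-field Langevin dynamics. NeurIPS 2023.
- Walker, Roddenberry, Humayun, Balestriero, Baraniuk. The geometric structure of models learning sparse data. arXiv:2605.08464, 2026.
- Wei, Shen, Chen, Ma. Theoretical analysis of self-training with deep networks on unlabeled data. ICLR 2021.
- Zhu, Davis, Drusvyatskiy, Fazel. Iteratively reweighted kernel machines efficiently learn sparse functions. Preprint, 2025.

## Appendix A: Preliminaries

**Distances.** By Hoeffding's inequality, w.h.p. all pairs $i\ne j$ have Hamming distance

$$\mathrm{dist}(x_i,x_j)=\kappa n+O(\sqrt{n\log n}).\tag{3}$$

We assume this from now on. Note that $\omega\sqrt{n\log n}=o(1)$.

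**Degenerate Sums.** A symmetric function $h(i,j)$ of two examples is *degenerate* if its conditional mean given either example is zero. For $r\ge2$, martingale differences satisfy $\|\sum D_i\|_r^2\le(r-1)\sum\|D_i\|_r^2$ (Rio, 2009). Applying this to the outer and inner sums of $\sum_j\sum_{i<j}h(i,j)$ gives $\|\sum_{i\ne j}h\|_r\le2rm\|h\|_r$. By Markov's inequality, with probability at least $1-n^{-3}$,

$$\Big|\sum_{i\ne j}h(i,j)\Big|=O(m\log n)\,\|h\|_{3\log n}.\tag{4}$$

**Predictions.** The model predicts the largest coordinate of

$$\hat p_w(x)=\frac1{mC(w)}\sum_jK(x,x_j)e_{y_j}=\sum_T\theta^T\hat p^T(x),\qquad\hat p^T(x)=\frac1m\sum_j\phi_T(x,x_j)e_{y_j}.$$

The vector $\hat p^\emptyset$ lists the label frequencies. The next bound is uniform in $w$, so it applies to trained weights.

**Lemma 4.** *For any deterministic numbers $\bar\theta_a\ge0$,*

$$\mathbb E\sup_{w:\,\theta\le\bar\theta}\ \mathbb E_x\Big\|\hat p_w(x)-\hat p^\emptyset-\sum_{T\ne\emptyset}\theta^Tp^T(x)\Big\|^2\le\frac1m\Big(\prod_a(1+U\bar\theta_a^2)-1\Big).$$

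*Proof.* The functions $\hat p^T-p^T$ are orthogonal in $x$. The supremum is therefore at most $\sum_{T\ne\emptyset}(\bar\theta^T)^2\|\hat p^T-p^T\|_2^2$. Each $\hat p^T$ is an average of $m$ independent terms with mean $p^T$ and squared norm $(U-1)^{|T|}$. Take expectations and sum over $T$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

### B.1 Proving Lemma 2

Let $Z_i(x)=\sum_{j\ne i}K(x,x_j)e_{y_j}$, and let $|Z|$ denote the sum of the coordinates of $Z$. Then

$$F=\frac1m\sum_i\mathbb E\,G_{y_i}\big(K(Y_i,x_i),Z_i(x_i),Z_i(Y_i)\big),$$

where

$$G_y(r,Z,Z')=\log\frac{s+1+|Z|}{s/U+1+Z_y}-\gamma\Big\langle\frac{s\bar e+e_y+Z}{s+1+|Z|},\frac{s\bar e+re_y+Z'}{s+r+|Z'|}\Big\rangle.$$

The crosstalk $H$ is the same average of $G_y(r,Z,Z')-G_y(r,0,0)$. Let $H_1$ be the average of the part linear in $(Z,Z')$, and put

$$N(w)=\max_i\Big(|Z_i(x_i)|+\big(\mathbb E|Z_i(Y_i)|^2\big)^{1/2}\Big).$$

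The derivatives of $G_y$ of orders one to three are bounded for $r\in[0,1]$ and $Z,Z'\ge0$. Every $w$-derivative of a kernel value is bounded by that value. So when $N\le1$, the chain rule and Taylor's theorem give

$$\partial_aH,\ \partial_a\partial_bH=O(N),\qquad\partial_a(H-H_1)=O(N^2).\tag{5}$$

Let $v\le2\omega$ be the smallest irrelevant weight. Then $K(x,x')\le e^{-v(\mathrm{dist}(x,x')-k)}$. By (3), $\mathbb E\,\mathrm{dist}(Y_i,x_j)=\kappa n+O(\sqrt{n\log n})$. Hoeffding's lemma and $v^2n=o(1)$ then give $\mathbb EK(Y_i,x_j)^2=O(e^{-2\kappa nv})$. By Minkowski's inequality,

$$N(w)=O(me^{-\kappa nv}).\tag{6}$$

For regular $w$ we have $nv\ge0.95\beta'$, while $\alpha\ge\gamma\varepsilon2^{-k}e^{-\kappa\beta'/2}$ and $\gamma\varepsilon\ge n^{-2}$. Hence $N/\alpha=O(n^{3k+2}e^{-0.45\kappa\delta\beta/\bar k})$. This is at most $n^{-k-4}$ for large $C_0$, and (5) proves the lemma. ∎

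### B.2 Proving Lemma 3

By (5) and (6), replacing $H$ by $H_1$ costs $O(m^2e^{-2\kappa\beta})=O(e^{-\kappa\beta})$. Write $H_1=\frac1m\sum_{i\ne j}h(i,j)$. With $r=K(Y_i,x_i)$ and $I_{ij}=\mathbf 1[y_i=y_j]$, differentiating $G_y$ gives

$$h(i,j)=\mathbb E_{Y_i}\big[(P_0(r)+P_1(r)I_{ij})K(x_i,x_j)+(Q_0(r)+Q_1(r)I_{ij})K(Y_i,x_j)\big].\tag{7}$$

All four coefficients and their derivatives are bounded on $[0,1]$, and

$$P_1(r)=-\frac1{1+s/U}-\frac{\gamma r}{(1+s)(s+r)},\qquad Q_1(r)=-\frac{\gamma}{(1+s)(s+r)}.$$

The value $h(i,j)$ depends only on $I_{ij}$ and on the positions where $x_i$ and $x_j$ agree, so it is symmetric. Let $\bar h(i)$ be its conditional mean given example $i$. Then

$$H_1=\frac1m\sum_{i\ne j}h^\circ(i,j)+\frac{m-1}m\sum_i\big(2\bar h(i)-\mathbb Eh\big),\tag{8}$$

where $h^\circ$ is degenerate.

**The Degenerate Part.** At $w^0$, Hoeffding's lemma bounds the $L^{3\log n}$ norms of $K(x_i,x_j)$ and $K(Y_i,x_j)$ by $e^{-\kappa\beta+O(n\omega^2\log n)}=O(e^{-\kappa\beta})$. By (4) and a union bound, the first sum in (8) contributes $O(e^{-\kappa\beta}\log n)$ to every partial derivative.

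**The Remaining Part.** By (1), $\bar h(i)=C(w)\sum_{T\subseteq S}\theta^TB_{i,T}(w)$. Here $B_{i,\emptyset}$ is symmetric in $w$, and for $T\ne\emptyset$,

$$B_{i,T}=\mathbb E_{Y_i}\big[P_1(r)\,p^T(x_i)_{y_i}+Q_1(r)\,p^T(Y_i)_{y_i}\big].$$

The term indexed by a nonempty $T$ vanishes if $p^T=0$. Every term is symmetric in the weights outside $T$, so at $w^0$ its derivatives in those weights have a common value. Its derivative in $w_a$, for $a\in T$, differs from that value by

$$C(w^0)\,\theta^T\big(B_{i,T}/\omega+O(1)\big).$$

At $w^0$ we have $\mathbb Er=\Phi=o(1)$, so

$$B_{i,T}=\big(P_1(0)+q^{|T|}Q_1(0)\big)\,p^T(x_i)_{y_i}+o(1).$$

The coefficient is negative and bounded away from zero. The variable $p^T(x_i)_{y_i}$ has mean $\|p^T\|_2^2$. By the law of large numbers, w.h.p. the average of $2B_{i,T}-\mathbb EB_{i,T}$ is $-\Theta(1)$ for each of the finitely many nonempty $T$ with $p^T\ne0$.

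Finally, $C(w^0)\asymp e^{-\kappa\beta}$ and $\theta_a\asymp\omega$. Collecting the common values in $\sigma_*$ leaves

$$\sigma_a\asymp me^{-\kappa\beta}\sum_{T\ni a,\ p^T\ne0}\omega^{|T|-1}.$$

This is the claimed size. ∎

## Appendix C: Proof of Theorem 5.1

We use only Lemma 1 and the conclusions of Lemmas 2 and 3 to follow the flow. Assume that token $n$ is irrelevant. Define the smallest lead and the irrelevant spread by

$$\ell=\min_{a\in S}(z_a-z_n),\qquad V=\max_{b,b'\notin S}(z_b-z_{b'}).$$

Both are locally Lipschitz, and the differential inequalities below hold almost everywhere.

Up to time $t_*$, some relevant weight is at most $(1-\delta)\beta/\bar k$, so $\beta'\ge\delta\beta/\bar k$. Fix a small constant $c>0$. Then $w$ is regular whenever $t\le t_*$ and $V\le2c$.

Let $\sigma_-$ and $\sigma_+$ be the smallest and largest $\sigma_a$ over $a\in S$, and let $\eta=1/\log n$. By the assumption on $m$, the error in Lemma 3 is $O(\eta\sigma_-)$. Also $\sigma_-/\sigma_+=\Omega(n^{1-k})$ and $\sigma_+\ge e^{-2\beta}$. In the first two phases we use the time $u$ given by $du=\lambda\,dt$, and primes denote $d/du$.

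**Phase 1: The Leads Form.** Let $D=\max_az_a-\min_az_a$, and define $\Lambda$ by

$$\Lambda'=\Lambda+\sigma_+/\lambda,\qquad\Lambda(0)=0.$$

This phase ends when $\Lambda=c$. Since $\lambda=O(1)$, that takes $u=O(\beta)$. We claim that $D\le2\Lambda$ throughout. This holds for small $u$ by Lemma 3. Suppose that it holds up to time $u$.

The segment from $w^0$ to $w$ is then regular, and $\|w-w^0\|_1=O(\beta D)$. On this segment $\Phi\asymp e^{-\varepsilon\beta}$, because $\log\Phi=-\varepsilon\beta+O(\|w\|_2^2)$. By Lemma 2,

$$|\partial_aH(w)-\partial_aH(w^0)|/\lambda=O(n^{-k-3}D).$$

Lemmas 1(b) and 3 now give, for all $a,b$,

$$(z_a-z_b)'=(1+O(D))(z_a-z_b)+\frac{\sigma_a-\sigma_b+O(\eta\sigma_-)}{\lambda}+O(n^{-k-3}\Lambda).\tag{9}$$

Since $\Lambda\le\Lambda'$, we have $\int_0^uD\le2c$ and $\int_0^ue^{u-u_1}\Lambda(u_1)\,du_1\le u\Lambda(u)$. Variation of constants in (9) yields

$$z_a-z_b=\frac{\Lambda}{\sigma_+}\Big((\sigma_a-\sigma_b)(1+O(c))+O(\eta\sigma_-)\Big).$$

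The last term of (9) has been absorbed, because $n^{-k-3}u=o(\eta\sigma_-/\sigma_+)$. For small $c$ this gives $D\le1.5\Lambda$, and the claim follows by continuity. At the end of the phase,

$$\ell\ge n^{-k},\qquad V=O(\eta\ell).$$

**Phase 2: The Slowest Lead Becomes Constant.** This phase lasts while $\ell<c$. Other relevant tokens may approach the cap in the meantime, which Lemma 1 allows. Suppose that $V\le\ell$ and $\ell\ge n^{-k}$. By Lemma 2, crosstalk contributes $O(n^{-k-3})=O(n^{-3}\ell)$ to each derivative. Lemma 1(b) gives

$$\ell'\ge(1-O(\ell+n^{-3}))\,\ell,\qquad V'\le(1+O(\ell))V+O(n^{-3}\ell).$$

Thus $\ell'\ge\ell/2$, the phase lasts for $u$-time $O(\log n)$, and $\int\ell\,du\le2c$. Moreover,

$$(V/\ell)'\le O(\ell+n^{-3})\,V/\ell+O(n^{-3}).$$

By Grönwall's inequality, $V/\ell$ remains $O(\eta)$. Both suppositions therefore persist.

**Phase 3: The Relevant Tokens Approach the Cap.** Now $\ell\ge c$. Suppose that $V\le c$, so that $w_n\asymp\omega$. By the sigmoid formula, the smallest relevant weight is at least $(1+c/2)w_n$. It is also at least $\frac12\min(e^\ell w_n,\beta/\bar k)$. Lemmas 1 and 2 give, in the original time,

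$$\dot\ell=\Omega\big(\alpha\min(\omega e^\ell,1)\big),\qquad\dot V\le O(\alpha\omega V+n^{-k-4}\alpha).$$

Hence $\ell$ increases, and

$$\frac{dV}{d\ell}\le O(e^{-\ell}+\omega)V+O(n^{-3}).$$

Since $\mathrm{sigmoid}(z_n+\nu)\asymp1/n$, time $t_*$ arrives before $\ell=2\log n$. Grönwall's inequality gives $V=O(\eta)$ up to $t_*$, so the supposition persists.

**Conclusion.** Always $\alpha\ge\alpha_0:=\gamma\varepsilon e^{-\varepsilon\beta}$. The first two phases take time $O(\beta/(\omega\alpha_0))=O(n/\alpha_0)$, and the third takes $O((1/\omega+\log n)/\alpha_0)$. This proves part 1.

The weights are regular throughout, so irrelevant attention is at most $2/n$ and $N=o(1)$. As $M(x_i)$ is proportional to $s\bar e+e_{y_i}+Z_i(x_i)$, part 2 follows.

For part 3, apply Lemma 4 with $\bar\theta_a=1$ on $S$ and $\bar\theta_a=2\omega$ elsewhere. Its bound is $O(1/m)$. At time $t_*$ we have $\theta_a=1-o(1)$ on $S$, and w.h.p. $\hat p^\emptyset=p^\emptyset+o(1)$. Therefore $\mathbb E_x\|\hat p_w(x)-p(x)\|^2=o(1)$ w.h.p. The accuracy of $\arg\max\hat p_w$ is within $2\mathbb E_x\|\hat p_w-p\|_\infty$ of the Bayes accuracy. ∎

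## Appendix D: Proof of Theorem 3.1

Let $R=C_1(\omega^{k-1}+\sqrt n\log n/m)$, for a constant $C_1$ chosen below. Then $R\sqrt n=o(1)$. If $\|w-w^0\|_2\le R$, then (3) gives $K(x_i,x_j)=(1+o(1))e^{-\kappa\beta}$ for all $i\ne j$. In particular, $|Z_i(x_i)|=o(1)$.

**Strong Convexity.** Let $\zeta$ be a unit vector whose coordinates sum to zero. Put $\chi_{ij}=UI_{ij}-1$ and $D_{ij}=\sum_a\zeta_a\phi_a(x_i,x_j)$. The derivative of $K(x_i,x_j)$ along $\zeta$ is $K(x_i,x_j)D_{ij}/U$. Differentiating the loss twice gives

$$\partial_\zeta^2F=\frac{e^{-\kappa\beta}}{m(s+U)U^2}\sum_{i\ne j}\Big(\frac{U-1}{1+s}-\chi_{ij}+o(1)\Big)D_{ij}^2.\tag{10}$$

The $o(1)$ includes the products of first derivatives, since $(\sum_jK|D_{ij}|)^2\le|Z_i(x_i)|\sum_jKD_{ij}^2$.

For $a\ne b$, the function $\phi_a\phi_b$ is degenerate. So is $\chi\phi_a\phi_b$, unless $\{a,b\}=S$. In that case its average over pairs is $\tau^2(U-1)+o(1)$ w.h.p. For the diagonal, $\phi_a^2=(U-1)+(U-2)\phi_a$, and $\phi_a$, $\chi$ and $\chi\phi_a$ are degenerate.

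By (4), all these degenerate averages are $O(\log n/m)$ w.h.p. The resulting error matrices have operator norm $O(n\log n/m)=o(1)$. Hence the average summand in (10) is at least

$$(U-1)\Big(\frac{U-1}{1+s}-\tau^2\mathbf 1[k=2]\Big)-o(1).$$

This is bounded below by a positive constant, because $s<1$, and $U\ge3$ when $k=2$. So $\partial_\zeta^2F=\Omega(me^{-\kappa\beta})$, with a constant independent of $C_1$.

**Confinement.** By Lemma 3, the projection of $\nabla F(w^0)$ onto zero-sum vectors has norm $O(me^{-\kappa\beta}R/C_1)$. For large $C_1$, it follows that $F(w)>F(w^0)$ whenever $\|w-w^0\|_2=R$. The path cannot cross this sphere, which proves part 1.

**Chance Accuracy.** All weights are at most $\bar R=\omega+R=o(n^{-1/2})$. Changing one token changes every coordinate of $M(x)$ by a factor $e^{O(\bar R)}$. As a relevant token runs through $[U]$, so does $f(x)$. Thus $\mathbb E_xM(x)_{f(x)}=1/U+o(1)$. The training labels are predicted because $|Z_i(x_i)|=o(1)$. This proves part 2.

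If $m=o(\omega^{-2k})$, then $\bar R^k=o(m^{-1/2})$. Lemma 4 with $\bar\theta_a=\bar R$ shows that, w.h.p. and uniformly along the path,

$$\mathbb E_x\|\hat p_w(x)-\hat p^\emptyset\|^2=o(1/m).$$

The labels are independent and uniform. By the central limit theorem, the gap between the two largest coordinates of $\hat p^\emptyset$ exceeds any given $o(m^{-1/2})$ sequence w.h.p. The model therefore predicts one label on a $1-o(1)$ fraction of inputs, which proves part 3. ∎

## Appendix E: Proof of Theorem 5.2

W.h.p., each pattern on $S$ occurs in $\Omega(m)$ examples. Since $m\ge\log^2n$, w.h.p. each $b\notin S$ also has a pair of examples that agree on $S$ and differ at $b$.

At time $t_*$ we have $\beta'\le\beta/(4k)$. While this holds, every relevant weight is at least $3\beta/(4k)$. Inputs that agree on $S$ then have the same label and kernel value at least $e^{-\beta/(4k)}$. All other pairs have kernel value at most $e^{-3\beta/(4k)}$. For large $C_0$, the prediction is therefore correct on every input.

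With $\gamma=0$ and $Z=Z_i(x_i)$,

$$g_a=-\frac1m\sum_{i\ne j}\Big(\frac{I_{ij}}{s/U+1+Z_{y_i}}-\frac1{s+1+|Z|}\Big)K(x_i,x_j)\,\mathbf 1[x_{ia}\ne x_{ja}].$$

The bracket is bounded, and it is at least $s\kappa/(m+1)^2$ when $I_{ij}=1$. So for $a\in S$ and $b\notin S$,

$$g_a-g_b\ge\Omega(m^{-3}e^{-\beta/(4k)})-O(me^{-3\beta/(4k)})=:\mu>0.$$

Put $v_a=w_a(1-kw_a/\beta)$. The flow gives $\dot w_a=v_a(g_a-\sum_cv_cg_c/\sum_cv_c)$. Both $\sum_{a\in S}v_a$ and $\sum_{b\notin S}v_b$ lie in $[3\beta'/4,\beta']$. Hence

$$\frac{d\beta'}{dt}=-\frac{\sum_{a\in S,\,b\notin S}v_av_b(g_a-g_b)}{\sum_cv_c}\le-\frac{\mu\beta'}4.$$

The bound on $\beta'$ persists, and $\beta'\to0$. Each relevant weight therefore tends to $\beta/k$. In the limit, the correct label has mass $\Omega(m)$, and all other mass is at most $s+me^{-\beta/k}=O(1)$. ∎

## Appendix F: Proofs for Section 6

### F.1 Proving Proposition 1

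Write the sampled objective as $\hat F=\text{const}-\hat A+\hat H$. We check the conclusions of Lemmas 2 and 3 for $H+\hat F-F$, which plays the role of $H$ in Appendix C. By assumption, $\alpha\ge n^{-O(1)}$.

Given the training set, $\hat F$ is an average of $L$ independent functions with mean $F$. Their derivatives of orders one to three are $O(m^3)$. Apply Hoeffding's inequality on a net of $[0,\beta]^n$ with inverse-polynomial mesh, which has size $e^{O(n\log n)}$. For polynomial $L$, w.h.p. all first and second derivatives of $\hat F-F$ are at most $n^{-k-4}\alpha$. This gives the conclusion of Lemma 2.

The function $\hat A$ is invariant under cyclic shifts, so its partial derivatives at $w^0$ are all equal. By the bounds behind (5) and (6), $\partial_a(\hat H-H)(w^0)$ has mean zero and variance $O(m^2e^{-2\kappa\beta}/L)$. For $L\ge n^2m^2$, Chebyshev's inequality bounds it by $e^{-\kappa\beta}$ for all $a$ w.h.p. This gives the conclusion of Lemma 3.

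Interpolate the discrete steps linearly. This is the flow with $g$ evaluated at the last grid point. Since $g$ is $n^{O(1)}$-Lipschitz in the logit differences, the added error is at most $n^{O(1)}h\max_{a,b}|g_a-g_b|$, with the maximum taken at that grid point.

In Phase 1 this maximum is $O(\sigma_++\lambda\Lambda)$. For small inverse-polynomial $h$, the two error terms in (9) absorb the added error. In Phases 2 and 3, the added error is $O(n^{-k-4}\alpha)$, the bound already used for crosstalk. Appendix C thus applies. Moving from $t_*$ to the next grid point changes the logit differences by $o(1)$, which preserves its conclusions. ∎

### F.2 Proving Theorem 6.1

Let $\tilde Y$ have rows $e_{y_i}-\bar e$. Write the matrices with entries $K(x_i,x_j)$ and $\mathbb EK(Y_i,x_j)$ as $I+B$ and $\Phi I+B'$, where $B$ and $B'$ have zero diagonal. With $J=(2I+B)^{-1}$, the ridge formulas give

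$$F=\text{const}+\frac1m\operatorname{tr}\,\tilde Y^\top\big(J-\gamma(I-J)(\Phi I+B')J\big)\tilde Y.$$

The absolute row sums of $B$, $B'$ and their derivatives are at most $N$. When $N\le1$, the Neumann series for $J$ gives $F=\text{const}-A+H$ with $A=\gamma\kappa\Phi/4$. It also gives (5), with

$$H_1=-\frac1{4m}\sum_{i\ne j}\Big(I_{ij}-\frac1U\Big)\big(B_{ij}+\gamma B'_{ij}\big).$$

Lemma 1 holds with $\psi(v)$ replaced by a constant multiple of $e^{-v}$. The function $H_1$ has the form (7), with $P_1=-1/4$ and $Q_1=-\gamma/4$. So Lemmas 2 and 3 hold, and the analysis of the flow in Appendix C applies.

The rows of $J\tilde Y$ are $(e_{y_j}-\bar e)/2+O(N)$. Hence all training labels are predicted. On a test input, $2(M(x)-\bar e)/(mC(w))$ equals $\hat p_w(x)$, up to a multiple of $\bar e$ and an error $O(N|\hat p_w(x)|)$. The accuracy bound follows as before.

For $\gamma=0$, (5) and (6) give $\|g\|_\infty=O(me^{-0.9\kappa\beta})\le e^{-\beta/3}$ while all logits are within a small constant of zero. They therefore remain $o(1)$ until time $e^{\beta/4}$. ∎
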